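# Hasse Diagrams of Concept Lattices from a Table of Meets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite set $G$ of objects be described by elements of an arbitrary semilattice. By a theorem of Kuznetsov, the Hasse diagram of the concept lattice $L$ can be built in $O((\alpha|G|+\beta|G|^2)|L|)$ time and $O(\gamma|G||L|)$ space. Here $\alpha$, $\beta$, $\gamma$ bound the time of a meet, the time of a subsumption test, and the size of a description, and pointers have unit cost. We give a short proof that needs no search tree, no canonicity test, and no comparison of extents. It uses only the table of meets of intents with object descriptions. The table serves as its own dictionary, and the diagram consists of those arcs of the table that cannot be replaced by two arcs. A variant of the construction makes at most $2|G||L|$ subsumption tests.

## 1 Introduction

The subject of this paper is the main result of [Kuznetsov 1999, Theorem 2]: the concept lattice of objects described by sets of labeled graphs, or by elements of any other semilattice, can be constructed with its Hasse diagram in time linear in the number of concepts. The result is stated there, without a separate proof, for an algorithm that traverses the Close-by-One (CbO) tree.

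Such a construction must recognize concepts that it has met before, and it must select the neighbors of each concept. The shortest arguments known to us, written for families of sets, introduce a device for each task. In [Nourine 1999] these are a lexicographic tree and counters compared with differences of cardinalities. In [Lindig 2000] they are a lectically ordered search tree and a shrinking set of candidate objects. In [Kaibel 2002] they are a tree of canonical spanning sets and a labeling procedure with three invariants.

We show that both devices can be dropped. It is enough to tabulate the meet of each intent with each object description. A walk in the finished part of the table finds any intent met before, so the table can be extended by one object at a time. The neighbors are then read from the table by comparing pointers. The only invariant is that the table is correct, and each of the two tasks is settled by a lemma of a few lines. The main proof ends with Theorem 1 and uses no outside results. Section 5 is a supplement: it verifies the original CbO algorithms and reduces the number of subsumption tests.

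The ingredients have predecessors. The table is the Cayley graph of a semigroup, and deducing its entries from earlier ones is the idea of [Froidure 1997]; see [Jonušas 2017] for the addition of generators. Those algorithms still have to search for a product among the elements already listed. Insertion of objects one at a time goes back to [Norris 1978] and [Godin 1995]. The end point of our walk is the canonical generator of [van der Merwe 2004], and its route is the canonical inference of [Kuznetsov 1999], although the main proof does not use this fact. Lemma 2 recasts the neighbor criteria of [Bordat 1986] and [Lindig 2000] as a transitive reduction [Aho 1972]. Our contribution is the arrangement in which one table does all the work.

## 2 Concepts over a Semilattice

We use the setting of [Kuznetsov 1999], later called a pattern structure [Ganter 2001].

**Definition 1.** Let $(S,\sqcap)$ be a semilattice, ordered by $c\sqsubseteq d \iff c\sqcap d=c$, with greatest element $\top$ (adjoined if necessary). Let $G=\{1,\dots,n\}$, $n\ge1$, be a set of *objects* with *descriptions* $\delta(g)\in S$. For $X\subseteq G$ and $d\in S$, let $X'$ be the meet of all $\delta(g)$ with $g\in X$, where $\emptyset'=\top$, and let
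$$d'=\{g\in G \mid d\sqsubseteq\delta(g)\}.$$
A pair $(X,d)$ with $X'=d$ and $d'=X$ is a *concept* with *extent* $X$ and *intent* $d$. Concepts are ordered by inclusion of extents. ◇

Sets of labeled graphs, with the operation of taking maximal common subgraphs, are one instance. A binary context $(G,M,I)$ is another: $S$ is the powerset of $M$, $\sqcap$ is intersection, and $\delta(g)$ is the set of attributes of $g$.

**Definition 2.** Put $d\cdot g=d\sqcap\delta(g)$. For $0\le i\le n$ let $L_i=\{X' \mid X\subseteq\{1,\dots,i\}\}$, and let $L=L_n$. ◇

Thus $L_0=\{\top\}$, $L_i=L_{i-1}\cup\{d\cdot i\mid d\in L_{i-1}\}$, and $L_i$ is closed under $d\mapsto d\cdot g$ for $g\le i$.

If $d=X'$, then $X\subseteq d'$, so $d\sqsubseteq d''\sqsubseteq X'=d$. Hence $d\mapsto(d',d)$ is a bijection from $L$ onto the set of concepts, and it reverses the order. We therefore identify concepts with elements of $L$. The arcs of the Hasse diagram are the pairs $(d,e)$ such that $d$ *covers* $e$, i.e., $e\sqsubset d$ and no element of $L$ lies strictly between them. An adjoined $\top$ can be deleted at the end without affecting the remaining arcs.

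## 3 The Table of Meets

The *table of meets* has a row for each $d\in L$, a column for each $g\in G$, and the entry $d\cdot g$. It already contains the extents, since $g\in d'$ iff $d\cdot g=d$.

**Example 1.** Let $M=\{A,B,C,D\}$, $\delta(1)=AB$, $\delta(2)=AC$, $\delta(3)=BD$. The table is as follows.

| $d$ | $d\cdot1$ | $d\cdot2$ | $d\cdot3$ |
|---|---|---|---|
| $M$ | $AB$ | $AC$ | $BD$ |
| $AB$ | $AB$ | $A$ | $B$ |
| $AC$ | $A$ | $AC$ | $\emptyset$ |
| $A$ | $A$ | $A$ | $\emptyset$ |
| $BD$ | $B$ | $\emptyset$ | $BD$ |
| $B$ | $B$ | $\emptyset$ | $B$ |
| $\emptyset$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |

Its first four rows and first two columns form the table of $L_2$. ◇

We need two observations:

$$d\cdot g\sqsubseteq c\sqsubseteq d \quad\text{implies}\quad c\cdot g=d\cdot g; \tag{1}$$

$$c\in L_i \text{ and } c\sqsubset d \quad\text{imply}\quad c\sqsubseteq d\cdot g\sqsubset d \text{ for some } g\le i. \tag{2}$$

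For (1), meet all three terms with $\delta(g)$. For (2), write $c$ as a meet of descriptions $\delta(g)$ with $g\le i$. They cannot all lie above $d$, and any one that does not will serve.

**Lemma 1.** *For $p\in S$, let $p_i$ be the meet of all $\delta(g)$ with $g\le i$ and $p\sqsubseteq\delta(g)$. Then $p_i$ is the least element of $L_i$ above $p$.*

**Proof.** Clearly $p\sqsubseteq p_i\in L_i$. Any element of $L_i$ above $p$ is a meet of some of these same descriptions, so it lies above $p_i$. ◇

Let $N(d)=\{d\cdot g\mid g\in G\}\setminus\{d\}$ be the set of entries of row $d$ other than $d$.

**Lemma 2.** *An element $d\in L$ covers $e\in L$ iff $e\in N(d)$ and there is no $c\in N(d)$ with $e\in N(c)$.*

**Proof.** If $d$ covers $e$, then $e\in N(d)$ by (2), and any such $c$ would lie strictly between $e$ and $d$. Conversely, let $e=d\cdot g\in N(d)$, and suppose that $e\sqsubset b\sqsubset d$ for some $b\in L$. By (2), some $c\in N(d)$ lies above $b$. Then $c\cdot g=e\ne c$ by (1), so $e\in N(c)$. ◇

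## 4 Algorithms and Complexity

Let $\alpha,\beta,\gamma\ge1$ bound, for elements of $L$, the time of a meet, the time of a test $\sqsubseteq$, and the space occupied by one element. Pointers and object numbers take unit space and are handled in unit time. The input and the internal workspace of $\sqcap$ and $\sqsubseteq$ are not counted.

The *record* of $d$ holds $d$ and a row of $n$ pointers $T[d,1],\dots,T[d,n]$, initially empty. We denote an element and its record by the same letter.

**Algorithm 1.**

**Step 0.** Create a record for $\top$. For $i=1,\dots,n$ perform stage $i$, which consists of Steps 1 and 2. Call a record *old* if it exists when the stage begins.

**Step 1 (the new column).** For each old $d$ do the following.

- (a) Compute $p:=d\sqcap\delta(i)$.
- (b) Put $r:=\top$. For $g=1,\dots,i-1$, if $p\sqsubseteq\delta(g)$, put $r:=T[r,g]$.
- (c) If $T[r,i]$ is empty, let it point to $r$ when $r\sqsubseteq\delta(i)$, and to a new record for $p$ otherwise.
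- (d) Put $T[d,i]:=T[r,i]$.

**Step 2 (the new rows).** For each old $d$, take $p:=T[d,i]$. Put $T[p,i]:=p$, and put $T[p,g]:=T[T[d,g],i]$ for all $g<i$. ◇

**Example 2.** Consider stage 3 in Example 1. For $d=AC$ we get $p=\emptyset$. The walk (b) passes through $M$, $AB$, $A$, and a record for $\emptyset$ is entered in $T[A,3]$. For $d=A$ we get the same $p$, hence the same walk, and we find this record in place. ◇

The second algorithm produces, for each concept $d$, the list $\mathrm{Fr}(d)$ of elements that $d$ covers and the list $\mathrm{To}(d)$ of elements that cover $d$. Initially the lists are empty and no record is marked.

**Algorithm 2.** For each record $d$ perform the following steps.

**Step 1.** Mark every record in $N(d)$.

**Step 2.** For each $c\in N(d)$, unmark every record in $N(c)$.

**Step 3.** Scan row $d$. On meeting a marked record $e$, add $e$ to $\mathrm{Fr}(d)$, add $d$ to $\mathrm{To}(e)$, and unmark $e$. ◇

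**Theorem 1.** *For any semilattice of descriptions, Algorithms 1 and 2 construct all concepts and the Hasse diagram in $O((\alpha|G|+\beta|G|^2)|L|)$ time. They use $O((\gamma+|G|)|L|)$ space, which is $O(\gamma|G||L|)$. For a binary context with $M\neq\emptyset$, the time is $O(|M||G|^2|L|)$ and the space is $O((|M|+|G|)|L|)$, which is $O(|M||G||L|)$.*

**Proof.** We claim that after stage $i$ there is exactly one record for each element of $L_i$, there are no other records, and $T[d,g]=d\cdot g$ for all $d\in L_i$ and $g\le i$. This holds for $i=0$. Assume it for $i-1$.

By Lemma 1, the walk (b) ends at the least old element $r$ above $p=d\cdot i$. Since $p\sqsubseteq r\sqsubseteq d$, (1) gives $r\cdot i=p$. So $p$ is old iff $p=r$, that is, iff $r\sqsubseteq\delta(i)$. Thus (c) and (d) write correct entries, and records are created only for elements that are not old. No element gets two records, because $r$ depends only on $p$ and the cell $T[r,i]$ is nonempty after the first visit. As $d$ runs through $L_{i-1}$, every element of $L_i\setminus L_{i-1}$ occurs as $p$. Step 2 fills the remaining cells correctly, since $(d\cdot i)\cdot i=d\cdot i$ and $(d\cdot i)\cdot g=(d\cdot g)\cdot i$, where $d\cdot g$ is old. This proves the claim.

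Algorithm 1 therefore yields the table of meets, and with it the intents and extents. By Lemma 2, Algorithm 2 lists each arc of the diagram exactly once.

Each of the $n$ stages spends $O(\alpha+\beta n)$ time on each of at most $|L|$ old records. Algorithm 2 spends $O(n^2)$ time per record. The records, rows, and at most $n|L|$ arcs occupy $O((\gamma+n)|L|)$ space. For a binary context, bit vectors give $\alpha,\beta,\gamma=O(|M|)$. ◇

## 5 Close-by-One and the Number of Subsumption Tests

Theorem 1 attains the bounds of [Kuznetsov 1999] with a different algorithm. We now check that the original algorithms attain them too.

A vertex of the CbO tree is a path $\top=d^0,\dots,d^k$ with $d^j=d^{j-1}\cdot g_j$, where $g_1<\dots<g_k$ and $g_j\notin(d^{j-1})'$. The path is *canonical* if, for each $j$, step $j$ adds no object smaller than $g_j$ to the extent. Only canonical paths are extended.

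The CbO diagram algorithm starts at $\top$. At a concept $d$ it selects the inclusion-minimal extents among $(d\cdot g)'$, $g\notin d'$, and locates their canonical vertices. It records the arcs to them and visits the unvisited ones depth first, backtracking along the search path.

**Theorem 2** ([Kuznetsov 1999, Theorems 1 and 2]). *The canonical vertices correspond bijectively to the concepts, and the CbO tree has $O(|G||L|)$ vertices. The CbO algorithms construct the tree and the Hasse diagram in $O((\alpha|G|+\beta|G|^2)|L|)$ time and $O(\gamma|G||L|)$ space.*

**Proof.** Let $p\in L$. The extents of $p_i$ and $p$ agree on $\{1,\dots,i\}$. No other element of $L_i$ has this property, since Lemma 1 gives $c=c_i$ for $c\in L_i$. It follows that $\top=p_0,p_1,\dots,p_n=p$, with repetitions omitted, is a canonical path.

Conversely, take any canonical path to $p$. Its steps with $g_j\le i$ lead to an element of $L_i$, and the later steps add no object $g\le i$ to the extent. That element is therefore $p_i$, and the path is the one just described.

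So there are $|L|$ canonical vertices. Each has at most $n$ children, and a child costs one meet and $n$ tests. Storing a description at every vertex, and an extent and $n$ child pointers at every canonical vertex, takes $O(\gamma n|L|)$ space.

By (2), the elements covered by $d$ are the maximal members of $N(d)$, that is, those with minimal extents. We have $(d\cdot h)'\subseteq(d\cdot g)'$ iff $d\cdot g\sqsubseteq\delta(h)$. So these members can be selected, without duplicates, by $n$ meets and $O(n^2)$ tests. Each of them is located in $O(\beta n)$ time by following its canonical path. Every concept is reached from $\top$ by a chain of covers and is processed once, and there are at most $n|L|$ arcs to store. ◇

For graphs a subsumption test may be expensive, so it is useful that the walk (b) can be replaced by one test. A related choice of a best neighbor is made for binary contexts in [Valtchev 2003].

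**Theorem 3.** *For any semilattice of descriptions, the concepts and the Hasse diagram can be constructed with at most $|G||L|$ meets, at most $2|G||L|$ subsumption tests, and $O(|G|^2|L|)$ further time, in $O((\gamma+|G|)|L|)$ space.*

**Proof.** Consider stage $i$. For old $d$, let $\rho(d)$ be the least old element above $d\cdot i$, and let $s(d)$ be the number of $g<i$ with $T[d,g]=d$. By (2), $c\sqsubset d$ implies $s(c)>s(d)$ for old $c,d$.

Bucket-sort the old records and process them by decreasing $s$. When $d$ is reached, the *candidates* $\rho(d\cdot g)$, for $g<i$ and $d\cdot g\ne d$, are known. Choose a candidate $c$ with least $s(c)$. We claim that $\rho(d)=c$ if $c$ exists and $d\cdot i\sqsubseteq c$, and that $\rho(d)=d$ otherwise.

Every candidate lies strictly below $d$, and lies below $\rho(d)$ because $\rho$ is monotone. If $\rho(d)=d$, no candidate can be above $d\cdot i$, as claimed. If $\rho(d)\sqsubset d$, then (2) gives $g<i$ with $\rho(d)\sqsubseteq d\cdot g\sqsubset d$. By (1), $(d\cdot g)\cdot i=d\cdot i$, so $\rho(d)=\rho(d\cdot g)$ is a candidate. Being the greatest candidate, it is the only one with least $s$, and the claim follows.

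Use $r:=\rho(d)$ in place of (b). In each stage an old record now costs one meet, at most two tests, and $O(n)$ further time. The sorting costs $O(|L|+n)$ per stage, and everything else is as in Theorem 1. ◇

For binary contexts this recovers the time bound $O((|M|+|G|)|G||L|)$ of [Nourine 1999].

## 6 Conclusion

The linear dependence on the number of concepts follows from two properties of the table of meets: a walk from $\top$ finds the least intent above a given description, and every arc that is not a cover can be replaced by two arcs. Both follow directly from the semilattice axioms. The argument therefore applies without change to binary contexts, simple conceptual graphs, and molecular graphs, whose particular difficulty enters only through $\alpha$, $\beta$, and $\gamma$.

## 7 References

[Aho 1972] A.V. Aho, M.R. Garey, and J.D. Ullman, The Transitive Reduction of a Directed Graph, *SIAM J. Comput.*, **1**, 131-137, 1972.

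[Bordat 1986] J.P. Bordat, Calcul pratique du treillis de Galois d'une correspondance, *Math. Sci. Hum.*, **96**, 31-47, 1986.

[Froidure 1997] V. Froidure and J.-E. Pin, Algorithms for Computing Finite Semigroups, in: *Foundations of Computational Mathematics*, Springer, 112-126, 1997.

[Ganter 2001] B. Ganter and S.O. Kuznetsov, Pattern Structures and Their Projections, *Proc. ICCS 2001*, LNAI 2120, 129-142, 2001.

[Godin 1995] R. Godin, R. Missaoui, and H. Alaoui, Incremental Concept Formation Algorithms Based on Galois (Concept) Lattices, *Computational Intelligence*, **11**, 246-267, 1995.

[Jonušas 2017] J. Jonušas, J.D. Mitchell, and M. Pfeiffer, Two Variants of the Froidure-Pin Algorithm for Finite Semigroups, arXiv:1704.04084, 2017.

[Kaibel 2002] V. Kaibel and M.E. Pfetsch, Computing the Face Lattice of a Polytope from Its Vertex-Facet Incidences, *Comput. Geom.*, **23**, 281-290, 2002.

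[Kuznetsov 1999] S.O. Kuznetsov, Learning of Simple Conceptual Graphs from Positive and Negative Examples, *Proc. PKDD'99*, LNAI 1704, 384-391, 1999.

[Lindig 2000] C. Lindig, Fast Concept Analysis, in: *Working with Conceptual Structures* (G. Stumme, ed.), Shaker, 152-161, 2000.

[Norris 1978] E.M. Norris, An Algorithm for Computing the Maximal Rectangles in a Binary Relation, *Rev. Roumaine Math. Pures Appl.*, **23**, 243-250, 1978.

[Nourine 1999] L. Nourine and O. Raynaud, A Fast Algorithm for Building Lattices, *Inform. Process. Lett.*, **71**, 199-204, 1999.

[Valtchev 2003] P. Valtchev, M. Rouane Hacene, and R. Missaoui, A Generic Scheme for the Design of Efficient On-Line Algorithms for Lattices, *Proc. ICCS 2003*, LNAI 2746, 282-295, 2003.

[van der Merwe 2004] D. van der Merwe, S. Obiedkov, and D. Kourie, AddIntent: A New Incremental Algorithm for Constructing Concept Lattices, *Proc. ICFCA 2004*, LNAI 2961, 372-385, 2004.
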